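\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\def\C{{\mathcal{C}}}
\def\F{{\mathcal{F}}}
\def\M{{\mathcal{M}}}
\def\Z{{\mathbb{Z}}}
\def\Share{\textsc{Share}}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\title{Decentralized Coloring With Sensing Restrictions\\ in Polynomially Many Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study graph coloring by devices that exchange no messages, observe one conflict bit in each synchronous iteration, and keep their color whenever they sense no conflict. Each edge is sensed by at least one endpoint, but possibly by only one, as happens with hidden terminals. Checco and Leith showed that, on a strongly connected sensing graph, stochastic learning solves every satisfiable problem with $N$ devices and $D$ colors within a time exponential in $N^4$. We construct a solver that needs only polynomially many iterations under the same hypotheses, for arbitrary degrees and with $D$ as small as the chromatic number. We also determine exactly which problems can be solved from every initial assignment, and our solver is polynomial on all of them. It needs no identifiers, no knowledge of $N$ and no shared clock. If the devices are switched on within $S$ iterations of each other, the bound is polynomial in $N+D+S$, and we show that the dependence on $S$ cannot in general be removed. The bound counts iterations and has a large exponent. Local computation includes calls to a centralized list-coloring routine and is otherwise polynomial.
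\end{abstract}

\section{Introduction}

Choosing channels or time slots in a wireless network amounts to coloring an interference graph. Devices that interfere are often unable to decode one another, so each may know nothing beyond whether its own current choice suffers interference. Even this information is one-sided, because a hidden terminal disturbs a neighbor without noticing. What the devices can observe is therefore described by a directed \emph{sensing graph}.

Checco and Leith~\cite{CL} introduced this model and analyzed Communication-Free Learning (CFL) in it. In CFL a satisfied device keeps its color and an unsatisfied one draws a new color at random. They proved that CFL finds a proper coloring, if there is one, provided that every edge is sensed from at least one side and the sensing graph is strongly connected. Their bound on the number of iterations is exponential in $N^4$, where $N$ is the number of devices. They also gave a sufficient condition for convergence when there are several strongly connected components.

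Two questions remain. The first is exactly how much sensing is needed. The second is whether exponential time is a feature of the model or only of the algorithm. We answer both for \emph{win-stay} solvers, those in which a satisfied device never changes color. This is the property that lets a network stop at the first solution without any coordination.

Call a set of devices closed if its members sense nobody outside it. Assuming that every edge is sensed from at least one side, we show that a problem can be solved from every initial assignment if and only if every proper coloring of a closed set extends to the whole graph (Theorem~\ref{thm:char}). Our main result is that a single solver handles every such problem in polynomially many iterations (Theorem~\ref{thm:main}). Thus, whenever CFL converges almost surely, however slowly, polynomial convergence is possible with the same sensing. Iterations are synchronous, as in~\cite{CL}, but the devices may be switched on at different and unknown times. The spread of these times enters the bound polynomially, and in general it has to enter (Theorem~\ref{thm:lower}).

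The solver uses conflicts as signals, and it has to overcome three obstacles. First, only an unsatisfied device can act, and by acting it may become satisfied and lose the ability to act again. Second, a device whose sensed neighbors occupy the whole palette observes a conflict whatever it does. With few colors and large degrees this is the typical situation. Third, every signal changes the coloring, so a description of the coloring is out of date before it has crossed the network.

We deal with the first two obstacles by self-timed waves of color changes. These keep conflicts circulating, and they eventually give every device a chance to be heard by each device that senses it. We deal with the third by making the content of a signal affect only the moment of a move, and never the order of the moves. The devices first publish the random choices that they will use later, and then use those choices to publish their colors. Each device can then calculate what the second exchange did to the coloring.

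The result concerns what is possible in the model. Our exponent is far too large for practical use. Also, coloring is NP-hard, and the devices do call a centralized routine on the problem that they have reconstructed. For strongly connected sensing, local computation is polynomial on every class of graphs that can be colored centrally in polynomial time (Corollary~\ref{cor:efficient}).

\section{Related Work}

Duffy, Bordenave and Leith~\cite{DBL} defined decentralized solvers for constraint satisfaction and proved exponential bounds for CFL with perfect sensing. The closest work to ours is the extension to sensing restrictions in~\cite{CL}. We take the model from that paper, together with its method of rotating colors around a directed cycle, which is the basis of our Lemma~\ref{lem:path}.

Polynomial bounds with one-bit feedback are known when sensing is perfect and the palette is larger than the maximum degree $\Delta$. See \cite{Motskin,FCFL} for parallel updates and \cite{CdS,Bert} for sequential ones. For unidirectional networks, Bernard et al.~\cite{Bernard} give a deterministic algorithm with $N$ colors and a randomized one with $\Delta+1$ colors, in a model where a process reads the colors of its predecessors. We know of no earlier subexponential bound, for any decentralized solver, under the hypotheses of~\cite[Theorem~1]{CL}.

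Our waves add one to a color in conflict, as does the deterministic algorithm of~\cite{Bernard}. It is observed there that this rule can cycle forever when colors are scarce. We use that perpetual motion to carry signals. Summing color differences around a cycle, as we do in analyzing the waves, is a classical idea that goes back at least to Minty~\cite{Minty}.

Signaling through deliberate collisions is also known. Boursier and Perchet~\cite{BP} use it in multiplayer bandits, where all players interfere with each other, start together, and may change their action at any time. Censor-Hillel et al.~\cite{CCGS} compute with messages that carry no content, in networks where a node is free to send. In our setting neither the freedom to send nor the ability to listen is given.

\section{Preliminaries}

\subsection{Coloring Problems With Sensing Restrictions}

A \emph{problem} consists of an undirected graph $G=(V,\M)$ on $N$ vertices, a palette $\Z_D=\{0,\dots,D-1\}$ with $D\ge2$, and a directed sensing graph $G'=(V,\C)$ whose arcs lie along edges of $G$. Colors are added modulo $D$. An arc $u\to v$ means that $v$ senses $u$. In an assignment $x\in\Z_D^V$, vertex $v$ is \emph{unsatisfied} if $x_u=x_v$ for some $u\to v$, and \emph{satisfied} otherwise. We call this status the \emph{bit} of $v$.

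An edge sensed by neither endpoint has no effect on any run. We therefore assume throughout the following condition from~\cite{CL}.
\begin{description}
\item[(A)] For every edge $\{u,v\}$ of $G$, at least one of $u\to v$ and $v\to u$ is in $\C$.
\end{description}
Under (A), an assignment is a proper coloring exactly when all vertices are satisfied.

\subsection{Decentralized Solvers}

Time consists of iterations $0,1,2,\dots$. Each vertex $v$ has an arbitrary initial color and a \emph{start time} $s_v\in\{0,\dots,S\}$. It holds its initial color up to and including iteration $s_v$. From iteration $s_v$ on, it observes its bit and then chooses its color for the next iteration. A simultaneous start is the case $S=0$.

\begin{definition}[Win-stay solver]
A \emph{solver} is a rule, the same at every vertex, that chooses the next color from $D$, private random bits, and the vertex's own colors and bits since its start. It is \emph{win-stay} if a satisfied vertex always keeps its color.
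\end{definition}

A vertex can count its own iterations, but it is not told $N$, $S$, its start time or anything about the graphs. A win-stay solver stays at the first proper coloring that it finds, which is criterion (D2) of~\cite{CL}. We read criteria (D3)--(D6) there as restrictions on what a vertex is given. A vertex may draw any inference from its own bits, and our solver depends on doing so.

CFL is win-stay. We need only two more of its properties: its initial assignment is uniformly random, and an unsatisfied vertex picks each color with probability at least a constant $\gamma>0$~\cite[Lemma~2]{CL}.

\section{Which Coloring Problems Can Be Solved}

\begin{definition}[Extendable problem]
A set $U\subseteq V$ is \emph{closed} if no arc enters $U$ from $V\setminus U$. A problem is \emph{extendable} if, for every closed $U$ including $U=\emptyset$, every proper $D$-coloring of $G[U]$ extends to a proper $D$-coloring of $G$.
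\end{definition}

\begin{theorem}\label{thm:char}
For a problem satisfying (A), the following are equivalent.
\begin{enumerate}
\item[(i)] The problem is extendable.
\item[(ii)] CFL finds a proper coloring almost surely.
\item[(iii)] Some win-stay solver finds a proper coloring with positive probability from every initial assignment.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

Both sufficient conditions of~\cite{CL} are special cases. If $G'$ is strongly connected, the only closed sets are $\emptyset$ and $V$, so extendability just says $D\ge\chi(G)$. The condition of~\cite[Theorem~2]{CL} is that each strongly connected component $W$ has at most $D-\chi(G[W])$ in-neighbors outside $W$. A coloring of a closed set can then be extended one component at a time, in topological order, with colors that these in-neighbors do not use. Section~\ref{sec:limits} contains an extendable problem that meets neither condition.

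\section{Solving Coloring Problems in Polynomially Many Iterations}

\subsection{Algorithm}\label{sec:alg}

Once everything upstream of a strongly connected component has stopped, its only effect on the component is to forbid certain colors. The solver is designed for this situation.

\begin{definition}[List problem]
A \emph{list problem} is a strongly connected directed graph, possibly a single vertex, with a set $L_v\subseteq\Z_D$ at each vertex. Color $c$ is \emph{free} for $v$ if $c\in L_v$ and no in-neighbor of $v$ has color $c$. A vertex is satisfied if its own color is free. A \emph{solution} satisfies every vertex. A \emph{legal move} gives one unsatisfied vertex any color, in its list or not.
\end{definition}

The solver makes attempts numbered $n=D,D+1,\dots$. Attempt $n$ is meant to solve a list problem with at most $n$ vertices when $S\le n$. Every part of an attempt has a length that depends only on $n$ and $D$, so a vertex follows the schedule by counting its own iterations. Two conventions apply throughout. A satisfied vertex ignores any instruction to change color. A vertex with no instruction, or with data too inconsistent to define one, keeps its color. In particular the solver is win-stay.

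\paragraph{Slots and names.}
An attempt is divided into \emph{slots} of $4n$ iterations, numbered $0,\dots,4n-1$. To \emph{move to $c$} in a slot is to take color $c$ at iteration $n+1$ of that slot. Put $m=n^2$. Each vertex draws a \emph{name} uniformly from $\{0,\dots,m-1\}$.

\paragraph{Facts and scripts.}
The main subroutine is called \Share. Each vertex enters it with an input of $B\ge1$ bits. A \emph{fact} is a statement, true or false, of one of the forms
\[
\text{``$i\to j$'',}\qquad \text{``$c\in L_i$'',}\qquad \text{``bit $k$ of the input of $i$ equals $\beta$'',}
\]
where $i$ and $j$ are names. The set $\F$ of facts has size at most $m^2+mD+2mB$. In each call a vertex builds a new record of facts, which at first holds only its own input bits. Set
\begin{equation}\label{eq:par}
T=3n^7,\qquad p=\frac{1}{4|\F|\,\bigl(n(T+1)D^3\bigr)^2},\qquad E=D\left\lceil \frac{16n|\F|}{p}\right\rceil .
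\end{equation}
A call consists of $E$ \emph{epochs}. Each vertex also has a \emph{script}, which is a list of $E$ independent entries, one per epoch. An entry is blank with probability $1-1/n$. Otherwise it is a uniformly random tuple $(t,c_1,c_2,c_3)\in\{0,\dots,T\}\times\Z_D^3$.

\paragraph{Epochs.}
Epoch $e$ has \emph{rest color} $r=e\bmod D$ and consists of steps $t=0,\dots,T$. Each vertex holds at most one \emph{alarm}, which is a step number. At the start of the epoch it sets its alarm equal to its name. Step $t$ has three parts.

\begin{description}
\item[Gather.] This takes $m$ slots, one per name. In slot $i$, a vertex named $i$ moves to $r$.

\item[Wave.] This takes one slot. An unsatisfied vertex with alarm $t$ is \emph{released}: it takes color $r+1$, at the iteration specified below. Throughout the slot, a vertex that is unsatisfied with a color other than $r$ adds one to its color at the next iteration.

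At the end of the slot, satisfied vertices delete their alarms. An unsatisfied vertex sets its alarm to $t+m$ if it changed color at any time during the slot or was satisfied at its beginning. All other alarms are kept.

\item[Probe.] This takes three \emph{windows}. Each window has one slot for every pair $(i,f)$ of a name and a fact, ordered first by name. A vertex named $i$ whose entry for this epoch is $(t,c_1,c_2,c_3)$ acts as follows. At the start of window $j$ it picks a uniformly random fact $f$ from its record, and in slot $(i,f)$ it moves to $c_j$.

All vertices listen. If a vertex named $i'\ne i$ has different bits at the first and last iterations of a slot $(i,f)$, it records both $f$ and ``$i\to i'$''.
\end{description}
In addition, a vertex named $i$ records ``$c\in L_i$'' whenever it is satisfied with color $c$.

It remains to time the releases. For $t<m$, a release takes place at iteration $n+1$ of the wave slot. Later releases inherit their timing. Let $Q$ be the number of iterations in $m$ steps. A vertex that sets the alarm $t+m$ notes the last iteration $\tau$ of the current slot at which its color or bit changed, and schedules its release for iteration $\tau-(D-1)+Q$. We will see that this makes all releases in a wave simultaneous, although the vertices disagree about when the slot begins.

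\paragraph{The solver.}
Algorithm~\ref{alg:main} calls \Share\ twice per attempt. In the second call the input is a color, encoded in $B=n$ bits. In the first call the input is the script for the second, encoded with a fixed number $O(\log n)$ of bits per entry. The parameters~\eqref{eq:par} are computed separately for each call.

\begin{algorithm}
\caption{Run independently at every vertex}
\label{alg:main}
\begin{algorithmic}[1]
\FOR{$n=D,D+1,\dots$}
\STATE Stay idle for one slot and discard the data of earlier attempts.
\STATE Draw a name and two scripts $\sigma_1,\sigma_2$, all independently.
\STATE Run \Share\ with input $\sigma_2$ and script $\sigma_1$.
\STATE Run \Share\ with the current color as input and script $\sigma_2$.
\STATE From the two records, read off the list problem, all the scripts $\sigma_2$ and the assignment at the start of line 5. Simulate line 5 to obtain the current assignment.
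\STATE Compute a solution of the list problem by a fixed deterministic routine, with the vertices ordered by name.
\STATE Compute the sequence of legal moves of Lemma~\ref{lem:path}, breaking ties by name. During the next $n^3$ slots, make the $j$th move in slot $j$ if it belongs to this vertex.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Consider any extendable problem satisfying (A), any initial assignment, and any start times in $\{0,\dots,S\}$. For every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$, Algorithm~\ref{alg:main} reaches a proper coloring within
\[
C\bigl(N+D+S+\log(\epsilon^{-1})\bigr)^{140}
\]
iterations and keeps it forever.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

We have not tried to reduce the exponent. By Theorem~\ref{thm:char}, no win-stay solver can give such a guarantee on any further problem satisfying (A), whatever time it is allowed. In the setting of~\cite[Theorem~1]{CL}, where the bound for CFL is $N^3\exp(N^4\log(\gamma^{-1}))\log(\epsilon^{-1})$, we obtain:

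\begin{corollary}
If (A) holds, $G'$ is strongly connected, $D\ge\chi(G)$ and the vertices start together, then Algorithm~\ref{alg:main} finds a proper coloring in an expected number of iterations polynomial in $N+D$.
\end{corollary}

Only line 7 may need more than polynomial computation. Centralized algorithms therefore carry over to this model.

\begin{corollary}\label{cor:efficient}
Let $\mathcal G$ be a class of pairs $(G,D)$, closed under isomorphism, on which a deterministic polynomial-time algorithm finds a proper $D$-coloring. There is a win-stay solver that meets the bound of Theorem~\ref{thm:main} for every $(G,D)\in\mathcal G$ and every strongly connected $G'$ satisfying (A), and whose local computation up to that time is polynomial in the bound.
\end{corollary}
\begin{proof}
All lists equal $\Z_D$. Use the given algorithm in line 7, stopping it if it exceeds its time bound. The proof of Theorem~\ref{thm:main} uses line 7 only when the reconstruction is correct, and the reconstructed graph is then a copy of $G$.
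\end{proof}

This applies, for example, to perfect graphs with $\chi(G)$ colors~\cite{GLS} and to planar graphs with four colors~\cite{RSST}. Some restriction on the class is needed unless $\mathrm{NP}=\mathrm{RP}$, since a single computer can simulate the network.

\subsection{Limits of the Result}\label{sec:limits}

One might hope for a bound that is independent of $S$ if time is counted from the last start. This is impossible. For $q\ge1$, let $P_q$ be the problem with $D=2$ and vertices $z$, $h_1,\dots,h_q$, $w_0,\dots,w_q$. Every $h_i$ senses $z$ and all the $w_j$. For $i\ge1$, vertex $w_i$ senses $h_i$, while $w_0$ senses $h_1$ and $z$ senses nobody. The graph $G$ is the underlying complete bipartite graph on $N=2q+2$ vertices. The closed sets are $\emptyset$, $\{z\}$ and $V$, so $P_q$ is extendable.

\begin{theorem}\label{thm:lower}
For every win-stay solver and all $q,S\ge1$, there are an initial assignment and start times in $\{0,\dots,S\}$ such that, with probability at least $1/2$, problem $P_q$ is still unsolved at iteration
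\[
S+\left\lfloor\min\left\{\tfrac14S,\ \tfrac12\left(\tfrac43\right)^q\right\}\right\rfloor .
\]
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

Theorem~\ref{thm:main} also fails for general constraints, by a standard hidden-assignment argument. Choose $a\in\{0,1\}^N$ uniformly and impose $x_i\oplus x_j=a_i\oplus a_j$ on every pair, with perfect sensing. All variables are unsatisfied unless $x$ is $a$ or its complement, so the bits reveal nothing before a solution is found. The first $t$ assignments thus contain a solution with probability at most $t\,2^{1-N}$. Merely allowing equality constraints alongside inequalities already forces exponential time.

\section{Conclusions}

When every edge is sensed from at least one side, extendability decides whether win-stay devices can color a graph from every initial assignment. When they can, a number of iterations polynomial in $N+D+S$ suffices, for any degrees and any pattern of hidden terminals. Exponential convergence time is therefore not forced by one-bit feedback, by one-sided sensing, or by the requirement to stop at the first solution.

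We leave two questions open. One is whether a simple solver can achieve a small exponent. The other is whether, for strongly connected sensing graphs, the time after the last start can be made polynomial in $N+D$ alone. The problem in Theorem~\ref{thm:lower} has two components, so it does not rule this out.

\section*{Appendix: Proofs}

We first show that a solution can be reached quickly by vertices that know everything. We then show that \Share\ gives them this knowledge. The first lemma is the rotation argument of~\cite{CL}, with lists added.

\begin{lemma}\label{lem:path}
Let $a$ be a solution of a list problem with $k$ vertices. From any assignment $x$, some solution can be reached by at most $k^3$ legal moves. The moves can be computed in polynomial time from the problem, $x$ and $a$.
\end{lemma}
\begin{proof}
Suppose that $v$ is unsatisfied. It suffices to make one more vertex agree with $a$ in at most $k^2$ moves, leaving all other colors as they were. If $x_v\ne a_v$, one move does this. Otherwise $x_v\in L_v$, so there is an arc $u\to v$ with $x_u=a_v\ne a_u$.

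Take a simple directed cycle $v_0=u,v_1=v,v_2,\dots,v_\ell$, where $\ell\ge1$. In one \emph{lap}, the vertices $v_1,\dots,v_\ell,v_0$ in turn copy the current color of their successor on the cycle. The first move is legal because $v_0$ and $v_1$ have the same color, and each move leaves the next mover unsatisfied. A lap shifts the colors of $v_1,\dots,v_\ell$ cyclically by one place and again gives $v_0$ the color of $v_1$. Hence $\ell$ laps restore $x$. Alter the very last move so that $u$ takes $a_u$. This uses $\ell(\ell+1)\le k^2$ moves.
\end{proof}

Fix a topological order of the strongly connected components of $G'$, so that arcs between components point forward.

\begin{lemma}\label{lem:comp}
In an extendable problem, let $W$ be the first component that contains an unsatisfied vertex. Under any win-stay solver, the earlier components stay satisfied and never change color. From then on, the bits on $W$ are those of a fixed list problem on $G'[W]$ that has a solution.
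\end{lemma}
\begin{proof}
The union $U$ of the earlier components is closed and all its vertices are satisfied, so its colors and bits never change. By (A) it is properly colored. For $v\in W$, let $L_v$ consist of the colors not used by in-neighbors of $v$ in $U$. These lists give the correct bits, since $W$ senses only $U\cup W$. An extension of the coloring of $U$ restricts to a solution on $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Assume (i). Applying Lemmas~\ref{lem:path} and~\ref{lem:comp} to the components in turn, we reach a proper coloring from any assignment in at most $N^3$ legal moves. Once all vertices have started, CFL makes a prescribed legal move and no other change with probability at least $\gamma^N$, whatever its history. So each block of $N^3$ iterations succeeds with conditional probability at least $\gamma^{N^4}$. This gives (ii) and (iii).

If (i) fails, some proper coloring of a closed set has no extension. Under an initial assignment that agrees with it, the closed set is satisfied forever and no win-stay solver succeeds. CFL starts from such an assignment with positive probability. So (ii) and (iii) both fail.
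\end{proof}

In Lemmas~\ref{lem:time}--\ref{lem:share} we consider a call of \Share\ in attempt $n$. We assume that $S\le n$, that the bits are those of a list problem with at most $n$ vertices that has a solution, and that the names are distinct. Recall that $2\le D\le n$.

\begin{lemma}[Timing]\label{lem:time}
For all scripts and inputs, the following hold.
\begin{enumerate}
\item[(a)] At its own first iteration of a slot, every vertex sees the assignment from before the moves of that slot. At its own last iteration, it sees the assignment after them.
\item[(b)] All releases in a wave are simultaneous. Call their iteration \emph{beat} $1$. All moves of the wave occur in beats $1,\dots,D$, and a vertex that moves in beat $j$ goes from $r+j-1$ to $r+j$. Before and after the wave, all unsatisfied vertices have color $r$.
\item[(c)] Every recorded fact is true.
\item[(d)] The final assignment of the call depends only on the list problem, the names, the scripts and the initial assignment of the call. It can be computed from them in time polynomial in $n$.
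\end{enumerate}
\end{lemma}
\begin{proof}
Measure offsets from the iteration at which a vertex with start time $0$ would begin the slot. Every vertex begins the slot at an offset in $[0,n]$ and ends it at an offset in $[4n-1,5n-1]$. So (a) follows if the moves of every slot occur at offsets in $[n+1,3n]$. The idle slot in line 2 separates these moves from the previous attempt. We prove the claim on offsets together with (b), by induction over the slots. We include in the induction that beat $1$ of any wave has an offset in $[n+1,2n+1]$.

In a gather or probe slot at most one vertex moves, at an offset in $[n+1,2n+1]$. A vertex that ends the gather with a color other than $r$ was satisfied at its turn. It stays satisfied, since all later moves of the gather go to $r$. Thus the wave slot begins with all unsatisfied vertices at color $r$, and nothing happens in it unless there is a release.

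Suppose the releases of wave $t$ are simultaneous. We claim that after beat $j$ every unsatisfied vertex has color $r$ or $r+j$. By induction on $j$, the movers in beat $j$ all take $r+j$. A vertex with a color other than $r$ and $r+j$ did not move, so it was satisfied before the beat, and no vertex has just taken its color. This proves the claim and the remaining assertions of (b).

Now let $v$ set the alarm $t+m$. It ends the wave unsatisfied at color $r$, and vertices take color $r$ only in beat $D$. So in beat $D$ either $v$ took color $r$ or it became unsatisfied. Hence the iteration $\tau$ that it notes is beat $D$, and its release is scheduled exactly $Q$ iterations after beat $1$. All releases of wave $t+m$ are therefore simultaneous, at the same offset as those of wave $t$. For $t<m$ only a vertex named $t$ can be released, at an offset in $[n+1,2n+1]$. As $D\le n$, every wave ends by offset $3n$. This completes the induction.

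For (c), only the vertex named $i$ can move in slot $(i,f)$, and only if it has recorded $f$. If the bit of another vertex changes, that vertex senses the mover. A satisfied vertex has a color in its list. So (c) follows by induction.

For (d), the moves in a gather or a window are made in order of name, whichever facts were picked. By (b), the effect of a wave on the colors and alarms is determined by the colors and alarms before it. Hence the call can be simulated without knowing the start times, the inputs or the records.
\end{proof}

We next study a \emph{quiet} epoch, one in which all script entries are blank. Shift the colors so that $r=0$. Let $y^t$ be the assignment after wave $t$. By Lemma~\ref{lem:time}(b), the gathers after the first change nothing, so for $t\ge1$ wave $t$ starts from $y^{t-1}$. Let $\alpha_v^t$ be the alarm of $v$ after wave $t$, with $\alpha^t_v=\infty$ if $v$ is satisfied. By induction on $t$, every vertex unsatisfied in $y^t$ has
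\begin{equation}\label{eq:alarm}
t<\alpha_v^t\le t+m .
\end{equation}
Define the \emph{gap} of an arc $u\to v$ by
\[
g_{uv}^t=\begin{cases}
D&\text{if } y_u^t=y_v^t \text{ and } \alpha_u^t<\alpha_v^t,\\
(y_v^t-y_u^t)\bmod D&\text{otherwise.}
\end{cases}
\]
Thus $0\le g_{uv}^t\le D$. Let $d_v^t$ be the number of moves of $v$ in wave $t$.

\begin{lemma}[Gaps]\label{lem:gap}
In a quiet epoch, for every arc $u\to v$ and every $t\ge1$,
\begin{equation}\label{eq:gap}
g_{uv}^t\le g_{uv}^{t-1}+d_v^t-d_u^t .
\end{equation}
Say that $u$ \emph{blocks} $v$ in wave $t$ if $v$ is released in that wave and $y_u^{t-1}=1$. In this case the two sides of~\eqref{eq:gap} differ by at least $D$. Moreover, $u$ blocks $v$ in at most $n$ waves $t\ge1$.
\end{lemma}
\begin{proof}
Let $z_j$ equal $g_{uv}^{t-1}$, plus the number of moves of $v$ in the first $j$ beats, minus the number of moves of $u$ in those beats. Then $z_j$ changes by at most one per beat and is congruent modulo $D$ to the color of $v$ minus the color of $u$. The right side of~\eqref{eq:gap} is $z_D$.

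For $z_j$ to fall below a multiple of $D$, the two vertices must have the same color, and $u$ must move while $v$ stays. At a nonzero color this cannot happen, since $v$ is unsatisfied and moves. At color $0$ it can happen only in beat $1$. But if $z_0=0$ and $u$ is released, then $\alpha_v^{t-1}\le\alpha_u^{t-1}=t$, so $v$ is released too. Hence $z_D\ge0$.

If $z_D\ge1$, then~\eqref{eq:gap} holds because $g_{uv}^t\le D$ and $g_{uv}^t\equiv z_D\pmod D$. Suppose $z_D=0$. The two vertices then end with the same color, so $v$ is unsatisfied, and we must show $\alpha_v^t\le\alpha_u^t$. If $u$ moved, or was satisfied before or after the wave, then $\alpha_u^t\in\{t+m,\infty\}$ and~\eqref{eq:alarm} applies. Otherwise $u$ kept its alarm, and $z_D=0$ forces $g_{uv}^{t-1}=d_v^t=0$. Then $v$ also kept its alarm, which was no later than that of $u$. This proves~\eqref{eq:gap}.

If $u$ blocks $v$, then $z_0=D-1$ and $z_1=D$. By the second paragraph, $z_D\ge D$. If $z_D>D$, the congruence gives $g_{uv}^t\le z_D-D$. If $z_D=D$, the vertices end with the same color, which must be $0$. So $u$ has moved, and $g_{uv}^t=0$ as before.

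Finally, take a simple directed cycle through $u\to v$ and add~\eqref{eq:gap} over its arcs. The terms $d^t$ cancel. So the sum of the gaps on the cycle never increases, and it falls by at least $D$ whenever $u$ blocks $v$. This sum lies between $0$ and $nD$.
\end{proof}

The next lemma is the central step. It shows that a vertex has a free color at a time when a prescribed in-neighbor is able to move, however many other in-neighbors it has.

\begin{lemma}[Opportunities]\label{lem:opp}
Consider a quiet epoch with rest color $r$ in which none of $y^0,\dots,y^T$ is a solution. Let $v$ be a vertex with $r+1\in L_v$.
\begin{enumerate}
\item[(a)] In some $y^t$, vertex $v$ is unsatisfied and $r+1$ is free for $v$.
\item[(b)] For each arc $u\to v$ there is a $y^t$ in which $u$ is unsatisfied, and either $v$ is satisfied or $r+1$ is free for $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $r=0$. By Lemma~\ref{lem:gap}, $v$ is blocked in fewer than $n^2$ waves. Split the waves $1,\dots,T$ into $n^2$ intervals of length $3n^5$, and choose an interval $I$ in which $v$ is never blocked. If $v$ is released in a wave $t\in I$, then color $1$ is free for $v$ in $y^{t-1}$.

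Let $J$ consist of the last $2n^5$ waves of $I$. We claim that every vertex is released during $J$. Some vertex is always unsatisfied, so by~\eqref{eq:alarm} any $m$ consecutive waves contain a move. Hence $J$ contains at least $2n^3$ moves, and some vertex makes at least $2n^2$ of them. Summing~\eqref{eq:gap} over $J$ shows that the head of an arc makes at most $D$ fewer moves than its tail. By strong connectivity, every vertex makes at least $2n^2-(n-1)D\ge D$ moves. Each move adds one to its color, so one of them leaves color $0$ and is a release. This proves the claim, and applying it to $v$ gives (a).

For (b), let $u$ be released in wave $t\in J$. Then $t-m\in I$. The alarm of $u$ was set after wave $t-m$ and has not been deleted, so $u$ is unsatisfied in each of $y^{t-m},\dots,y^{t-1}$. If $v$ is satisfied in one of these, we are done. Otherwise, by~\eqref{eq:alarm}, $v$ holds an alarm $t'\in(t-m,t]$ after wave $t-m$, keeps it, and is released in wave $t'\in I$. Then $y^{t'-1}$ has the required properties.
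\end{proof}

\begin{lemma}[Contact]\label{lem:contact}
From an assignment as in Lemma~\ref{lem:opp}(b), there is a sequence of legal moves, whose movers form a subsequence of $u,v,u$, in which a move of $u$ changes the bit of $v$.
\end{lemma}
\begin{proof}
If $v$ is satisfied, $u$ takes the color of $v$. Otherwise both vertices have color $r$, and $c=r+1$ is free for $v$.

If there is no arc $v\to u$, let $v$ take $c$ and become satisfied. This leaves $u$ unsatisfied. Now $u$ takes $c$, and $v$ becomes unsatisfied.

If there is an arc $v\to u$, let $u$ take $c$ first. If this satisfies $v$, we are done. Otherwise $v$ takes $c$. Now $u$ is unsatisfied, and it is the only in-neighbor of $v$ with color $c$. So $u$ can return to $r$, and this makes $v$ satisfied.
\end{proof}

\begin{lemma}[Sharing]\label{lem:share}
Fix the inputs and the initial assignment of the call, and draw the scripts at random. With probability at least $15/16$, at the end of the call either the assignment is a solution or every vertex has recorded exactly the true facts.
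\end{lemma}
\begin{proof}
Both outcomes persist once reached. Group the epochs into blocks of $D$, so that each block uses every rest color. Condition on the history up to the start of a block, and suppose that neither outcome holds. By Lemma~\ref{lem:time}(c), some vertex lacks a true fact. Then one of the following holds:
\begin{enumerate}
\item[(1)] some $v$ has not recorded a color $c$ of its own list;
\item[(2)] some $v$ has not recorded one of its own incoming arcs $u\to v$;
\item[(3)] for some arc $u\to v$, a fact $f$ is recorded by $u$ and not by $v$.
\end{enumerate}
Indeed, if (1) and (2) fail then every true fact is recorded somewhere, and strong connectivity gives (3). Fix one such missing fact. In cases (2) and (3) choose any $c\in L_v$. Consider the epoch of the block with $r=c-1$, and condition further on the history before it. Its script entries are independent of this history. Any given set of vertices has blank entries with probability at least $(1-1/n)^n\ge1/4$.

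If a quiet epoch from the current assignment would reach a solution, then a solution is reached with probability at least $1/4\ge p$. Otherwise Lemma~\ref{lem:opp} supplies a step $t$. In case (1), give $v$ the entry $(t,c,c,c)$ and all other vertices blank entries. The epoch agrees with the quiet one up to the probe of step $t$, where $v$ becomes satisfied with color $c$ and records it.

In cases (2) and (3), give $u$ and $v$ entries for step $t$ that carry out the moves of Lemma~\ref{lem:contact} in the three windows. A vertex that should not move in a window is assigned its current color. Give all other vertices blank entries. Then $v$ records the arc, together with the fact that $u$ picked for the move that changes the bit. In case (3) this fact is $f$ with probability at least $1/|\F|$.

A prescribed nonblank entry has probability $1/(n(T+1)D^3)$. So in every case, with conditional probability at least $p$, the block reaches a solution or enlarges some record. After at most $n|\F|$ such blocks, one of the two outcomes holds. The expected number of blocks needed is therefore at most $n|\F|/p$. Markov's inequality and~\eqref{eq:par} finish the proof.
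\end{proof}

\begin{lemma}[One attempt]\label{lem:attempt}
Suppose that $S\le n$ and that, after the idle slot of attempt $n$, the bits are those of a list problem with at most $n$ vertices that has a solution. From any assignment, the attempt reaches a solution with probability at least $1/3$. It lasts $O(n^{139})$ iterations.
\end{lemma}
\begin{proof}
The names are distinct with probability at least $1-\binom n2/n^2\ge1/2$. Condition on a choice of distinct names. For any fixed values of the scripts $\sigma_2$, Lemma~\ref{lem:share} applies to the first call.

By Lemma~\ref{lem:time}(d), the assignment after the first call is a function of the scripts $\sigma_1$. In particular it is independent of the scripts $\sigma_2$, even though these were the content of the call. The second call starts with new records, so Lemma~\ref{lem:share} applies to it as well. By a union bound, both calls have the outcome described there with probability at least $7/8$.

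Suppose that this happens and that no solution has yet been reached. Then every vertex knows the set of names, the arcs, the lists, all the scripts $\sigma_2$, and the assignment at the start of the second call. By Lemma~\ref{lem:time}(d), each computes the true current assignment in line 6. All vertices therefore compute the same sequence of at most $n^3$ legal moves. These are made in successive slots, hence in the right order, and they end in a solution. The probability of success is at least $7/16>1/3$.

For the length, \eqref{eq:par} gives $1/p=O(n^{22}|\F|)$ and $E=O(n^{24}|\F|^2)$. An epoch has $4n(T+1)(m+1+3m|\F|)=O(n^{10}|\F|)$ iterations, so a call has $O(n^{34}|\F|^3)$. In the second call $|\F|=O(n^4)$, so its script has $O(n^{32})$ entries and $O(n^{33})$ bits. In the first call, therefore, $|\F|=O(n^{35})$ and the length is $O(n^{139})$. This dominates the attempt.
\end{proof}

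\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n_0=\max\{N,D,S\}$ and consider an attempt $n\ge n_0$. Condition on the random choices of all earlier attempts. These determine the assignment at the end of the idle slot. If it is not a proper coloring, apply Lemma~\ref{lem:comp} to the first component $W$ with an unsatisfied vertex. By Lemma~\ref{lem:attempt}, with probability at least $1/3$ the attempt satisfies all of $W$, which then stays satisfied. Later components have no influence on this.

There are at most $N$ components, so $N$ successes suffice. Count an attempt as successful also if it starts from a proper coloring. Among the $K=\lceil 6N+24\log(\epsilon^{-1})\rceil$ attempts from $n_0$ on, the number of successes stochastically dominates a binomial variable with parameters $K$ and $1/3$. By the Chernoff bound, it is less than $K/6$ with probability at most $e^{-K/24}\le\epsilon$, and $K/6\ge N$. All vertices finish these attempts within
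\[
S+\sum_{n\le n_0+K}O(n^{139})=O\Bigl(\bigl(N+D+S+\log(\epsilon^{-1})\bigr)^{140}\Bigr)
\]
iterations. The solver is win-stay, so it never leaves a proper coloring.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider an idealized pair $(h,w)$ that starts together with both colors $0$. Vertex $w$ senses $h$, and $h$ is told at every iteration that it is unsatisfied. Let $Y(\tau)$ be the color of $w$ at $\tau$ iterations after the start. Choose $c\in\{0,1\}$ with $\sum_{\tau=1}^S\Pr[Y(\tau)=c]\ge S/2$.

In $P_q$, give $z$ the color $1-c$, which it keeps forever. Give $w_0$ the color $c$ and start time $S$. For $i\ge1$, give $h_i$ and $w_i$ color $0$ and a common start time $s_i$, chosen independently and uniformly from $\{0,\dots,S-1\}$. Couple each pair with an idealized pair that has the same start time and random bits.

Whenever some $w_j$ has color $c$, every $h_i$ senses both colors and is unsatisfied. As long as this has held at every iteration, the real pairs agree with the idealized ones. It holds up to iteration $S$ because of $w_0$.

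Let $K=\lfloor\min\{S/4,(4/3)^q/2\}\rfloor$ and $1\le t\le K$. At iteration $S+t$, the age of each pair is uniform on $\{t+1,\dots,t+S\}$. So each idealized $w_i$ has color $c$ with probability at least $(S/2-t)/S\ge1/4$, independently over $i$. The probability that none has color $c$, for some such $t$, is at most $K(3/4)^q\le1/2$. Outside this event the problem is unsolved at iteration $S+K$. Averaging over the start times gives a fixed choice with the same bound.
\end{proof}

\end{document}
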